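\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mle}{\hat\theta_n}
\newcommand{\I}{\tilde I_0}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\begin{center}
{\large\bf Convergence of the $K$-Step Maximum Likelihood Estimate\\
at Every Order in Semiparametric Index Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:} The $K$-step maximum likelihood estimate (MLE) is computed by Newton--Raphson steps in which finite differences of the profile likelihood replace derivatives. Unless the profile likelihood is assumed smooth, the published bound on its distance from the MLE stops improving at $n^{-r-1/4}$, where $n^{-r}$, $1/4<r\le1/2$, is the rate for the nuisance parameter. We show that there is no such limit in regular index models with continuous regressors. From a root-$n$ consistent start, $k$ steps give the rate $n^{-1/2-k(2r-1/2)}$, and with probability tending to one the iterates converge to the MLE itself. The step sizes do not depend on $r$. The profile likelihood need not be concave or differentiable, and the nuisance space need not be convex. Without the condition on the regressors, the best rate that can be guaranteed is $n^{-2r}$. The results are verified for partly linear models over general function classes.

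\vspace{9pt}
\noindent{\it Key words and phrases:} Contiguity, Convergence Rate, $K$-Step Maximum Likelihood Estimate, Profile Likelihood, Semiconvexity, Semiparametric Models.
\end{quotation}

\section{Introduction}

Consider an i.i.d.\ sample $X_1,\dots,X_n$ from a model with a parameter of interest $\theta\in\Theta\subset\R^d$ and a nuisance parameter $\eta\in\mathcal H$. The MLE $\mle$ maximizes the profile likelihood $pl_n(\theta)=\sup_{\eta\in\mathcal H}lik_n(\theta,\eta)$. This function can often be evaluated although nothing is known about its derivatives. Cheng (2007) therefore proposed the iteration
\begin{equation}\label{scheme}
\mle^{(k)}=\mle^{(k-1)}+\Pi_n(\mle^{(k-1)},t_k)^{-1}\,\Gamma_n(\mle^{(k-1)},s_k),\qquad k=1,2,\dots,
\end{equation}
where $\Gamma_n$ and $-\Pi_n$ are first and second difference quotients of $n^{-1}\log pl_n$ with step sizes $s_k$ and $t_k$.

Suppose that $\eta$ is estimated at rate $n^{-r}$ with $1/4<r\le 1/2$. The main theorem of Cheng (2007) states that after finitely many steps
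\begin{equation}\label{old}
\mle^{(k)}-\mle=O_P(n^{-r-1/4}),
\end{equation}
and it gives the same bound for the fully iterated estimate. Cheng (2013, Theorem 2) describes the intermediate rates and ends at the same bound.

For smooth criteria the rate keeps improving with $k$. See Janssen, Jure\v ckov\'a and Veraverbeke (1985), Robinson (1988) and Andrews (2002) for parametric problems. Cheng (2013, Theorem 3) proves this for kernel and penalized profile likelihoods, assuming three derivatives and a uniformly consistent second derivative. Andresen and Spokoiny (2015) prove that alternating maximization converges to the MLE for smooth criteria with a finite dimensional nuisance parameter. These arguments do not apply to a supremum over a constrained function class, which can have kinks and whose curvature can change abruptly.

We show that smoothness of the profile likelihood is not needed when $\theta$ enters through an index $C-\theta^TW$ whose variables have a continuous component. Under the usual conditions on the least favorable submodel, the iteration (\ref{scheme}) started at a root-$n$ consistent estimate satisfies
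\begin{equation}\label{new}
\mle^{(k)}-\mle=O_P\big(n^{-1/2-k(2r-1/2)}\big)\ \text{ for every }k,\qquad P\big(\mle^{(\infty)}=\mle\big)\to1 .
\end{equation}
The first step already improves on (\ref{old}). In the partly linear current status model, Cheng (2007) obtains $n^{-13/20}$ after four steps from an $n^{1/4}$-consistent start. Under the conditions of Section 4.2 we obtain $n^{-7/5}$ after four steps, and each further step gains a factor $n^{-3/10}$.

Behind (\ref{new}) is an expansion of $\log pl_n$ around $\mle$ whose remainder is small relative to $n\|\theta-\mle\|^2$, however close $\theta$ is to $\mle$. Convexity arguments give such an expansion around most points, in the sense of Lebesgue measure. The difficulty is that the maximizer could be an exceptional point. We rule this out by moving the maximizer with a $(d+1)$-parameter family of contiguous perturbations of the data.

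Several of the tools are classical. Bounding the profile likelihood from below by submodels is due to Murphy and van der Vaart (1999, 2000). Lemma \ref{saddle} is a quantitative form of the differentiability theorems of Alexandrov and Mignot (1976); see also Alberti and Ambrosio (1999). The proof of Lemma \ref{transfer} uses the splitting device of Nummelin (1978) and a contact set argument of Alexandrov--Bakelman--Pucci type (Caffarelli and Cabr\'e (1995)). Cox (2020) perturbs continuous data to prove a related qualitative fact, the almost sure uniqueness of finite dimensional M-estimators.

Section 2 lists the assumptions and Section 3 states the results. Section 4 treats partly linear models under primitive conditions. All proofs are in Section 5.

\section{Background and Assumptions}

\subsection{Preliminary}

The true value is $(\theta_0,\eta_0)$, with $\theta_0$ interior to $\Theta$. We write $\tilde\ell_0$ for the efficient score, $\I$ for the efficient information, which is assumed positive definite, and $\hat\eta_\theta$ for a maximizer of the likelihood at fixed $\theta$. The empirical measure is $\Pn$, Lebesgue measure is $\Leb$, and $B_K$ is the closed ball of radius $K$ about the origin. The symbol $\lesssim$ denotes inequality up to a constant. Suprema are assumed measurable. As in Cheng (2007), $pl_n$ is evaluated exactly.

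Throughout, $1/4<r\le1/2$; a larger $r$ is replaced by $1/2$. Put
\[
\kappa_n=n^{1/2-2r},\qquad\text{so that}\qquad n^{-1/2}\le n^{-r}\le\kappa_n\to0 .
\]
Let $Q_n=n^{-1}\log pl_n$ and
\[
R_n(\theta)=Q_n(\theta)-Q_n(\mle)+\tfrac12(\theta-\mle)^T\I(\theta-\mle).
\]
With $v_i$ the $i$th unit vector, the quotients of Cheng (2007) are
\begin{align}
[\Gamma_n(\theta,s)]_i&=\{Q_n(\theta+sv_i)-Q_n(\theta)\}/s,\label{fwd}\\
[\Pi_n(\theta,t)]_{ij}&=-\{Q_n(\theta+tv_i+tv_j)-Q_n(\theta+tv_i)-Q_n(\theta+tv_j)+Q_n(\theta)\}/t^2.\nonumber
\end{align}
We call this the forward scheme. The central scheme replaces (\ref{fwd}) by $\{Q_n(\theta+sv_i)-Q_n(\theta-sv_i)\}/(2s)$. If a step is undefined, the iterate is left unchanged.

\subsection{Assumptions}

The first two conditions are standard.

\begin{description}
\item[(A)] $\mle-\theta_0=O_P(n^{-1/2})$, and for every nonrandom $w_n\to0$ with $w_n\ge n^{-1/2}$,
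\[
\sup_{\|\theta-\mle\|\le w_n}|R_n(\theta)|=O_P(w_n^3\vee n^{-2r}w_n).
\]
\item[(L)] For $t,\theta$ near $\theta_0$ there are submodels $\eta_t(\theta,\eta)\in\mathcal H$, with $\eta_\theta(\theta,\eta)=\eta$, such that $\ell(t,\theta,\eta)=\log lik(t,\eta_t(\theta,\eta))$ has a continuous second derivative $\ddot\ell$ in $t$ and, for every $K$,
\[
\sup_{t,\theta\in\theta_0+n^{-1/2}B_K}\|\Pn\ddot\ell(t,\theta,\hat\eta_\theta)+\I\|=O_P(\kappa_n).
\]
\end{description}

The two expansions assumed by Cheng (2007) imply (A). They give root-$n$ consistency and, by his (6.4), the bound $R_n(\tilde\theta_n)=O_P(w^3\vee n^{-2r}w\vee n^{-2r-1/2})$ with $w=\|\tilde\theta_n-\mle\|$ for every consistent $\tilde\theta_n$. One then lets $\tilde\theta_n$ nearly attain the supremum. Cheng and Kosorok (2008, Section 2.3) derive those expansions from conditions on the least favorable submodel, and the same conditions give (L) with the smaller bound $O_P(n^{-r})$.

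The next two conditions describe the index structure.

\begin{description}
\item[(I1)] $X=(C,W,V)$, where $C\in\R$, $W\in\R^d$ is bounded, and $V$ is arbitrary. Up to a term free of the parameters, the log-likelihood of one observation is
\[
\rho(C-\theta^TW,V;\eta).
\]
The real function $\rho$ is bounded above. It has continuous derivatives $\rho',\rho''$ in its first argument on $\R$, and $\rho''$ is uniformly bounded.
\item[(I2)] There are an open ball $U\subset\R^{1+d}$, a set $\mathcal V$ with $P(V\in\mathcal V)>0$, and $c_0>0$ with two properties. For $V\in\mathcal V$, the conditional law of $(C,W)$ given $V$ is at least $c_0\Leb$ on $U$. The values $\rho'(c-\theta_0^Tw,V;\eta)$ for $(c,w)\in U$, $V\in\mathcal V$ and $\eta\in\mathcal H$ lie in a compact interval not containing zero.
\end{description}

The variable $C$ can be a response, an examination time, or a regressor whose coefficient is normalized to one. Conditions (I1) and (I2) require no smoothness in $\eta$ and no linear structure on $\mathcal H$. Discrete regressors can be placed in $V$ if their coefficients are treated as part of $\eta$.

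\section{Main Results}

\subsection{Initial Estimate}

Our main theorem starts from a root-$n$ consistent estimate. Given an $n^\psi$-consistent estimate with $0<\psi\le1/2$, one is obtained from finitely many forward steps, by (\ref{old}). Central differences reach it sooner. This is the familiar bias reduction of symmetric formulas (see Hong, Mahajan and Nekipelov (2015)), and we record it in part (i) below. Part (ii) shows that under the standard conditions alone, further steps cannot help.

\begin{theorem}\label{general}
{\rm(i)} Assume {\rm(A)}, and let $\mle^{(0)}-\theta_0=O_P(n^{-\psi})$ with $0<\psi\le1/2$. The central scheme with $s_k=t_k=n^{-\min(2^{k-1}\psi,\,r)}$ satisfies, for every $k$,
\[
\mle^{(k)}-\mle=O_P\big(n^{-\min(2^k\psi,\,2r)}\big).
\]
{\rm(ii)} For each $r\in(1/4,1/2]$ there is a model with nuisance rate $n^{-r}$ in which the assumptions of Cheng {\rm(2007)}, {\rm(L)} and {\rm(I1)} hold for every version of the MLE, and two versions differ by at least $n^{-2r}/16$ with probability at least $1/3$. No estimate is within $o_P(n^{-2r})$ of both.
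\end{theorem}

\subsection{$K$-step MLE}

Adding (I2) removes this obstruction. At distances below $n^{-1/2}$ from the MLE, condition (A) bounds $R_n$ only by the fixed quantity $\kappa_n/n$. The next theorem replaces this by $\kappa_n\|\theta-\mle\|^2$.

\begin{theorem}\label{expansion}
Assume {\rm(A)}, {\rm(L)}, {\rm(I1)} and {\rm(I2)}. For every $K$ there is $\Lambda_n=O_P(1)$ such that
\begin{equation}\label{rel}
|R_n(\theta)-R_n(\theta')|\le\Lambda_n\kappa_n\,\|\theta-\theta'\|\,\big(\|\theta-\mle\|\vee\|\theta'-\mle\|\big)
\end{equation}
for all $\theta,\theta'$ within distance $Kn^{-1/2}$ of $\mle$.
\end{theorem}

Taking $\theta'=\mle$ gives the following consequence for the observed profile information. The consistency results of Murphy and van der Vaart (1999, 2000) require a step of order at least $n^{-1/2}$. Here no lower bound on the step is needed.

\begin{corollary}\label{info}
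Under the conditions of Theorem \ref{expansion},
$\ \sup_{0<t\le n^{-1/2}}\|\Pi_n(\mle,t)-\I\|=O_P(\kappa_n)$.
\end{corollary}

We now state the main result.

\begin{theorem}\label{main}
Assume {\rm(A)}, {\rm(L)}, {\rm(I1)} and {\rm(I2)}, and let $\mle^{(0)}-\theta_0=O_P(n^{-1/2})$. Run the forward or the central scheme with $t_k=n^{-1/2}$ and any $0<s_k\le n^{-(k+1)/2}$. For every $\epsilon>0$ there is a constant $M$ such that, for all large $n$,
\[
P\Big(\|\mle^{(k)}-\mle\|\le n^{-1/2}\big(Mn^{1/2-2r}\big)^k\ \text{ for all }k\ge1\Big)\ge1-\epsilon .
\]
In particular, {\rm(\ref{new})} holds, where $\mle^{(\infty)}=\lim_k\mle^{(k)}$.
\end{theorem}

By Theorems \ref{general} and \ref{main}, any prescribed accuracy $O_P(n^{-a})$ with $a>1/2$ is reached from an $n^\psi$-consistent start in
\[
\Big\lceil\log_2\frac1{2\psi}\Big\rceil+\Big\lceil\frac{2a-1}{4r-1}\Big\rceil
\]
steps.

\begin{remark}\rm
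For $r=1/2$ the first two rates in (\ref{new}) are $n^{-1}$ and $n^{-3/2}$. These are the parametric rates with which Cheng (2007, Remark 1) contrasts his bound $n^{-3/4}$. For $r<1/2$, the nuisance rate affects the gain per step but not the accuracy that can be reached. We do not claim that this gain is optimal in each model.
\end{remark}

\begin{remark}\rm
Theorem \ref{main} assumes more than Cheng (2007), and Theorem \ref{general}(ii) shows that it is false without (I2). It does not cover the Cox model with current status data, which has no variable in the role of $C$. For that model we obtain only the rate $n^{-2/3}$ of Theorem \ref{general}(i), in place of $n^{-7/12}$.
\end{remark}

\section{Examples}

\subsection{Partly linear models over a general class}

Let $V=(\Delta,Z)$ and let the log-likelihood be $\rho(C-\theta^TW-\eta(Z),\Delta)$. We suppress the argument $\Delta$ and put
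\[
\varepsilon=C-\theta_0^TW-\eta_0(Z),\qquad\zeta=\rho'(\varepsilon),\qquad\tau=-\rho''(\varepsilon).
\]

\begin{description}
\item[(P1)] $\Theta$ is compact, $W$ is bounded, and $E\operatorname{Var}(W|Z)$ is positive definite. The function $\rho$ is bounded above and has bounded second and third derivatives.
\item[(P2)] $E(e^{c|\zeta|}\,|\,W,Z)$ is bounded for some $c>0$. For each $K$ there is $c_K>0$ with $E\{\rho(\varepsilon-x)-\rho(\varepsilon)\,|\,W,Z\}\le-c_Kx^2$ for $|x|\le K$.
\item[(P3)] $\mathcal H$ is uniformly bounded, and its restriction to each finite set is closed. Its bracketing entropy in $L_2(P)$ at radius $\epsilon$ is $O(\epsilon^{-\alpha})$, where $0<\alpha<2$.
\end{description}

By (P2), $E(\zeta|W,Z)=0$ and $E(\tau|W,Z)$ is bounded below by a positive constant. The least favorable direction $h(Z)=E(\tau W|Z)/E(\tau|Z)$ is therefore bounded. With $\tilde W=W-h(Z)$, put $\tilde\ell_0=-\zeta\tilde W$ and $\I=E\tau\tilde W\tilde W^T$, which is positive definite. We consider two cases.

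\begin{description}
\item[(a)] $\rho$ is concave, and $\mathcal H$ is convex and contains $\eta_0+x^Th$ for all small $x\in\R^d$. Given $(W,V)$, the variable $C$ has a density $p$ such that $\sqrt p$ is absolutely continuous on $\R$ and $E\int(\partial_c\sqrt p)^2dc<\infty$.
\item[(b)] There is a bounded function $H(z,y)\in\R^d$, Lipschitz in $y$ uniformly in $z$, such that $H(z,\eta_0(z))=h(z)$ and $\eta+x^TH(\cdot,\eta(\cdot))\in\mathcal H$ for all $\eta\in\mathcal H$ and all $x$ in a fixed neighborhood of zero.
\end{description}

In case (a), $\hat\eta_\theta$ may lie on the boundary of $\mathcal H$, and the natural submodel through it may then leave $\mathcal H$. Our proof for this case does not use (L).

\begin{theorem}\label{pl}
Assume {\rm(P1)--(P3)}, {\rm(I2)}, and either {\rm(a)} or {\rm(b)}. Then {\rm(A)} and the conclusions of Theorem \ref{expansion}, Corollary \ref{info} and Theorem \ref{main} hold with $r=1/(2+\alpha)$.
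\end{theorem}

The entropy bounds used below can be found in van de Geer (2000).

\subsection{The partly linear model with current status data}

This is the third example of Cheng (2007). The outcome $Y=\theta^TW+\eta(Z)+N(0,1)$ is seen only through $\Delta=1\{Y\le C\}$, where $C$ is independent of $Y$ given $(W,Z)$ and $(C,W,Z)$ is bounded. Thus
\[
\rho(y,\Delta)=\Delta\log\Phi(y)+(1-\Delta)\log\Phi(-y).
\]
Take $\Theta$ compact, $E\operatorname{Var}(W|Z)$ positive definite, and $\mathcal H=\{\eta:J_2(\eta)+\|\eta\|_\infty\le M\}$ on a compact interval, where $J_2^2(\eta)=\int(\eta'')^2$. Then (P1)--(P3) hold with $\alpha=1/2$. The second part of (P2) follows from Pinsker's inequality.

Suppose that $J_2(\eta_0)+\|\eta_0\|_\infty<M$, that the components of $h$ have finite $J_2$, and that the density of $C$ given $(W,Z)$ satisfies the information condition in (a). The last requirement is additional to those of Cheng and Kosorok (2008), and it forces this density to vanish at the ends of its support. Conditioning also on $\Delta$ adds the bounded term $\zeta$ to the location score, so (a) holds. If $(C,W,Z)$ has a density bounded below on some ball, then (I2) holds with $\mathcal V\subset\{\Delta=1\}$, because $(\log\Phi)'>0$.

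Hence $r=2/5$, and a root-$n$ consistent start gives
\[
\mle^{(k)}-\mle=O_P(n^{-1/2-3k/10}).
\]
From an $n^{1/4}$-consistent start, one central step followed by three forward steps gives $O_P(n^{-7/5})$.

\subsection{Regression with heavy tails and a nonconvex class}

Let $C=\theta^TW+\eta(Z)+\varepsilon$ be observed, where $\varepsilon$ is independent of $(W,Z)$ and has a known Student distribution. Let $\Theta$ and $W$ be as in (P1), and suppose that $(W,Z)$ has a density bounded below on some ball. Then (P1) and (P2) hold. For bounded $\mathcal H$, (I2) holds on a ball where $C$ is large.

If $E(W|Z)=0$, as for a centered randomized dose, then (b) holds with $H=0$. Theorem \ref{pl} then applies to every class satisfying (P3). For the unimodal functions bounded by a given constant we have $\alpha=1$, and the rate is $n^{-1/2-k/6}$. Here the class is not convex and the log-likelihood is not concave.

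\section{Appendix}

We begin with the error of one step. Let $\Gamma^R$ and $\Pi^R$ be the difference quotients formed with $R_n$ in place of $Q_n$.

\begin{lemma}\label{step}
Let $\theta^+$ be the update of $\theta$ with step sizes $s,t$. If $\|\Pi^R(\theta,t)\|$ is at most half the smallest eigenvalue of $\I$, then
\[
\|\theta^+-\mle\|\lesssim\|\Pi^R(\theta,t)\|\,\|\theta-\mle\|+\|\Gamma^R(\theta,s)\|+s.
\]
The last term is absent for the central scheme.
\end{lemma}

\noindent{\it Proof.} Differencing the quadratic part of $Q_n$ gives $\Pi_n=\I+\Pi^R$ and $\Gamma_n=-\I(\theta-\mle)+\Gamma^R-g$. Here $g_i=s[\I]_{ii}/2$ for the forward scheme and $g=0$ for the central scheme. Hence $\theta^+-\mle=\Pi_n^{-1}\{\Pi^R(\theta-\mle)+\Gamma^R-g\}$. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{general}.} (i) Put $w=s_k=t_k\ge n^{-r}$. By induction, $\mle^{(k-1)}-\mle=O_P(w)$. By (A), $R_n=O_P(w^3)$ at all points used in step $k$. Thus $\Pi^R=O_P(w)$ and $\Gamma^R=O_P(w^2)$, and Lemma \ref{step} gives the error $O_P(w^2)$.

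(ii) For $j\ge0$, call the first $\lceil2^{j(1-2r)}\rceil$ dyadic intervals of length $2^{-j}$ in $[0,1)$ the cells of level $j$. Let $\mathcal H$ consist of the indicators $1_A$, where $A$ is a union of cells of one level, and write $|A|=\Leb(A)$. We observe $(C,Z,\Delta)$. Here $Z$ is uniform on $[0,1)$, $P(\Delta=1|Z)=1_A(Z)/2$, and $C\sim N(\theta-|A|,1)$ is independent of $(Z,\Delta)$. The true set is empty, so $\Delta=0$ almost surely and the log-likelihood is
\[
-\tfrac12(C-\theta+|A|)^2-1_A(Z)\log2 .
\]
Condition (I1) holds with $W=1$, and (L) holds with $\eta_t=\eta$ and $\I=1$.

Let $N(A)=\#\{i:Z_i\in A\}$. Let $T_n$ be the sum of the lengths of all cells $J$, of all levels, with $N(J)<n|J|/2$. By Chernoff's bound,
\[
ET_n\le\sum_{j\ge0}2^{1-2rj}\exp(-n2^{-j}/8)=O(n^{-2r}).
\]
Also $|A|\le T_n+2N(A)/n$ for every admissible $A$. With $x=\theta-\bar C$ we have, up to a constant,
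\[
Q_n(\theta)=-\tfrac12x^2+\max_A\big\{x|A|-\tfrac12|A|^2-n^{-1}N(A)\log2\big\}.
\]
For $|x|\le1/8$ the maximum lies in $[0,|x|T_n]$, and every maximizing set has $|A|\le2T_n$. So the nuisance estimates have $L_2$ rate $n^{-r}$. The MLEs are the numbers $\bar C+|A|$ with $N(A)=0$, and all lie within $T_n$ of $\bar C$. Consequently $\mle=\bar C+O_P(n^{-2r})$, and near $\theta_0$ the function $Q_n$ differs from $-x^2/2$ by $O_P\{n^{-2r}(|\theta-\mle|+n^{-1/2})\}$. This gives the assumptions (2.1) and (2.2) of Cheng (2007), with $\tilde\ell_0=C-\theta_0$.

Choose $j$ with $2n\le2^j<4n$. Each cell of level $j$ is occupied with probability at most $1/2$. By Markov's inequality, with probability at least $1/3$ a quarter or more of these cells are empty. Their union $A$ then has $|A|\ge2^{-2rj}/4\ge n^{-2r}/16$, and both $\bar C$ and $\bar C+|A|$ are MLEs. $\Box$

\medskip
The proof of Theorem \ref{expansion} uses three more lemmas. The first is deterministic.

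\begin{lemma}\label{saddle}
Let $\phi$ be continuous with $|\phi|\le1$ on the interior of $B_{K+7}\subset\R^m$. Suppose that $\phi$ is convex in one group of coordinates and concave in the remaining group, which may be empty. For every $M>0$ there is a set of measure at most $c(m,K)/M$ such that, at all other points $z\in B_K$, $\phi$ is differentiable and
\[
|\phi(z+x)-\phi(z)-\nabla\phi(z)^Tx|\le M\|x\|^2,\qquad\|x\|\le2 .
\]
If $\phi$ is continuously differentiable, we may also require $\|\nabla\phi(z+x)-\nabla\phi(z)\|\le M\|x\|$.
\end{lemma}

\noindent{\it Proof.} First let $\phi$ be smooth on $B_{K+6}$. It is convex or concave in each coordinate, so its partial derivatives are bounded by $2$ on $B_{K+5}$. Let $T$ be its gradient with the signs of the concave group reversed. The symmetric part of the Jacobian of $T$ is positive semidefinite, so $T$ is monotone. Hence $\Psi(z)=z+T(z)$ satisfies
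\[
\|\Psi(y)-\Psi(z)\|\ge\|y-z\|\vee\|\nabla\phi(y)-\nabla\phi(z)\| .
\]
Thus $\Psi$ is a diffeomorphism onto its image, and the image of an open ball $B(y,\delta)\subset B_{K+5}$ contains $B(\Psi(y),\delta)$. Let $J$ be the absolute Jacobian determinant of $\Psi$ on $B_{K+5}$, extended by zero. Then $\int J=\Leb(\Psi(B_{K+5}))\lesssim1$.

Take $z\in B_K$ and $\|y-z\|=\delta\le2$. The set $\Psi(B(z,2\delta))$ contains the $\delta$-neighborhood of a curve joining $\Psi(z)$ to $\Psi(y)$. Slicing it by hyperplanes orthogonal to $\Psi(y)-\Psi(z)$ gives
\[
\delta^{m-1}\|\Psi(y)-\Psi(z)\|\lesssim\int_{B(z,2\delta)}J\lesssim\delta^mJ^*(z),
\]
where $J^*$ is the Hardy--Littlewood maximal function. So $\|\nabla\phi(y)-\nabla\phi(z)\|\lesssim J^*(z)\|y-z\|$. The maximal inequality $\Leb\{J^*>M\}\lesssim M^{-1}\int J$ proves both assertions.

In general, apply this to a sequence of mollifications of $\phi$, which have the same bound and convexity properties. By Fatou's lemma, the points that are exceptional for all but finitely many mollifications form a set of measure at most $c(m,K)/M$. At any other point, pass to the limit along a subsequence for which the point is not exceptional and the gradients converge. $\Box$

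\medskip
For a function $f$ on $\R^d$ define
\[
D_0[f](u)=\sup_{0<\|x\|\le1}\frac{|f(u+x)-f(u)-\nabla f(u)^Tx|}{\|x\|^2},
\]
with $D_0[f](u)=\infty$ if $f$ is not differentiable at $u$. For continuously differentiable $f$ define also
\[
D_1[f](u)=\sup_{0<\|x\|\le1}\frac{\|\nabla f(u+x)-\nabla f(u)\|}{\|x\|}.
\]
We use the local coordinate $u=\sqrt n(\theta-\theta_0)$ and put
\[
f_n(u)=nQ_n(\theta_0+u/\sqrt n)+\tfrac12u^T\I u,\qquad\hat u_n=\sqrt n(\mle-\theta_0).
\]
The functions $f_n(u)$ and $nR_n(\theta_0+u/\sqrt n)$ differ by an affine function. For $j=0,1$, consider the property
\begin{equation}\label{typical}
\Leb\{u\in B_K:D_j[f_n](u)>M_n\kappa_n\}\overset{P}{\longrightarrow}0\quad\text{for all $K$ and all }M_n\to\infty .
\end{equation}

\begin{lemma}\label{lfs}
Assume {\rm(A)} and {\rm(L)}. For every $K$ there is $\epsilon_n=O_P(\kappa_n)$ such that $f_n(u)+\epsilon_n\|u\|^2/2$ is convex on $B_K$. Moreover, {\rm(\ref{typical})} holds with $j=0$.
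\end{lemma}

\noindent{\it Proof.} Let $\epsilon_n$ be the supremum in (L). For $t\in\theta_0+n^{-1/2}B_K$, $Q_n(t)$ is the maximum of $\Pn\ell(t,\theta,\hat\eta_\theta)$ over $\theta$ in the same ball, attained at $\theta=t$. So $f_n+\epsilon_n\|\cdot\|^2/2$ is a maximum of convex functions. By (A), it differs from an affine function by $O_P(\kappa_n)$, uniformly on $B_K$. Use this with $K+7$ in place of $K$, subtract the affine function, divide by the uniform norm and apply Lemma \ref{saddle}. $\Box$

\medskip
The next lemma is the main step. It passes from most points to the maximizer.

\begin{lemma}\label{transfer}
Assume {\rm(I1)}, {\rm(I2)} and $\hat u_n=O_P(1)$. If {\rm(\ref{typical})} holds with $j=0$, then
\[
D_0[f_n](\hat u_n)=O_P(\kappa_n).
\]
If $\mathcal H$ is convex and $\rho(y,V;\eta)$ is jointly concave in $(y,\eta)$, the same implication holds for $j=1$.
\end{lemma}

\noindent{\it Proof.} Fix $K$ and $M_n\to\infty$. It suffices to prove that
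\begin{equation}\label{goal}
P\big(\hat u_n\in B_K,\ D_j[f_n](\hat u_n)>M_n\kappa_n\big)\to0 .
\end{equation}
Throughout, $n$ is large.

\smallskip
{\it Step 1: contiguous perturbations.} Choose a smooth function $\chi\ge0$, not identically zero, with compact support in $U$ and $\chi^2\le c_0$. Let $P_1$ be the product of the measure $\chi^2(c,w)\,dc\,dw$ and the law of $V$ restricted to $\mathcal V$. By (I2), $P_1\le P$. Enlarge the probability space to carry i.i.d.\ pairs $(X_i,\xi_i)$, where $\xi_i\in\{0,1\}$ and $P(\xi_i=1|X_i)=(dP_1/dP)(X_i)$. For $(\gamma,\sigma)\in\R\times\R^d$ put
\[
X_i^{\gamma,\sigma}=\Big(C_i+\frac{\xi_i(\gamma-\sigma^T\theta_0)}{\sqrt n},\ W_i-\frac{\xi_i\sigma}{\sqrt n},\ V_i\Big).
\]
The law of $(X_i^{\gamma,\sigma},\xi_i)$ is unchanged on $\{\xi_i=0\}$. On $\{\xi_i=1\}$ it is obtained by translating $\chi$. This translation family is differentiable in quadratic mean, hence locally asymptotically normal. Therefore the laws of the perturbed and the original sample are mutually contiguous along every bounded sequence $(\gamma_n,\sigma_n)$ (van der Vaart (1998), Theorem 7.2 and Example 6.5).

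\smallskip
{\it Step 2: one function contains all the perturbed profile likelihoods.} For $(u,b)\in\R^d\times\R$ define
\[
G(u,b)=\sup_{\eta\in\mathcal H}\sum_{i=1}^n\rho\Big(C_i-\theta_0^TW_i+\frac{b\xi_i-u^TW_i}{\sqrt n},V_i;\eta\Big).
\]
Up to a constant, the log profile likelihood of the perturbed sample at $\theta_0+u/\sqrt n$ is exactly
\[
q^{\gamma,\sigma}(u)=G(u,\gamma+\sigma^Tu/\sqrt n).
\]
Write $f^{\gamma,\sigma}(u)=q^{\gamma,\sigma}(u)+u^T\I u/2$.

By (I1), $G$ is finite and there is a constant $L$ such that $G+L\|\cdot\|^2/2$ is convex. So $G$ is continuous and almost everywhere differentiable, and $q^{\gamma,\sigma}+L\|\cdot\|^2$ is convex for $\sigma\in B_1$.

We may assume that the interval in (I2) is positive; otherwise replace $\xi_i$ by $-\xi_i$ in the definitions of $X_i^{\gamma,\sigma}$ and $G$. The derivative in $b$ of the sum defining $G$ is $n^{-1/2}\sum_i\xi_i\rho'$. By (I2), the bound on $\rho''$ and the law of large numbers for the $\xi_i$, there are constants $0<c_1<c_2$ such that, with probability tending to one,
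\begin{equation}\label{slope}
c_1\sqrt n\le\frac{G(u,b')-G(u,b)}{b'-b}\le c_2\sqrt n\qquad\text{for }u\in B_{K+1},\ -2\le b<b'\le2 .
\end{equation}

\smallskip
{\it Step 3: one small exceptional set serves for all slopes.} Let
\[
\Sigma=\{0,\pm\sqrt d\,v_1,\dots,\pm\sqrt d\,v_d\}.
\]
Its convex hull contains $B_1$. Let $\mathcal E$ be the set of $(u,b)\in B_K\times[-2,2]$ at which $G$ is not differentiable, or at which $D_j[f^{\gamma,\sigma}](u)>M_n\kappa_n/4$ for some $\sigma\in\Sigma$ and $\gamma=b-\sigma^Tu/\sqrt n$. Then
\[
\Leb(\mathcal E)\le\sum_{\sigma\in\Sigma}\int_{-3}^3\Leb\{u\in B_K:D_j[f^{\gamma,\sigma}](u)>M_n\kappa_n/4\}\,d\gamma .
\]
Each integrand is bounded, and it tends to zero in probability by (\ref{typical}) and contiguity. Thus $E\Leb(\mathcal E)\to0$.

We claim that if $(u,b)\in B_K\times[-2,2]$ lies outside $\mathcal E$, then
\begin{equation}\label{allslopes}
D_j[f^{\gamma,\sigma}](u)\le M_n\kappa_n\qquad\text{for all }\sigma\in B_1,\text{ where }\gamma=b-\sigma^Tu/\sqrt n .
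\end{equation}
For $j=0$, fix $\|x\|\le1$ and consider
\begin{align*}
g(\sigma)={}&G(u+x,b+\sigma^Tx/\sqrt n)-G(u,b)-\nabla G(u,b)^T(x,\sigma^Tx/\sqrt n)\\
&+\tfrac12x^T\I x+\tfrac{L}{2n}(\sigma^Tx)^2 .
\end{align*}
This function is convex. Apart from its last term, it is the remainder in the definition of $D_0[f^{\gamma,\sigma}](u)$. So $|g|\le m$ on $\Sigma$, where $m=\{M_n\kappa_n/4+dL/(2n)\}\|x\|^2$. For $\sigma\in B_1$, convexity gives $g(\sigma)\le m$ and $g(\sigma)\ge2g(0)-g(-\sigma)\ge-3m$. This proves (\ref{allslopes}).

For $j=1$, $G$ is also concave, so it has an $L$-Lipschitz gradient. With $(u,b)$ fixed, the increment $\nabla f^{\gamma,\sigma}(u+x)-\nabla f^{\gamma,\sigma}(u)$ then differs from its value at $\sigma=0$ by at most $3L\|x\|/\sqrt n$. Since $n^{-1/2}\le\kappa_n$, (\ref{allslopes}) follows again.

\smallskip
{\it Step 4: few perturbations have an exceptional maximizer.} Let $\mathcal F$ be the set of $(\gamma,\sigma)\in[-1,1]\times B_1$ for which the maximum of $q^{\gamma,\sigma}$ over $B_{K+1}$ is attained at some $u\in B_K$ with $D_j[f^{\gamma,\sigma}](u)>M_n\kappa_n$. This set is $\sigma$-compact, because $D_j[f^{\gamma,\sigma}](u)$ is lower semicontinuous in $(\gamma,\sigma,u)$. By (\ref{allslopes}), every such $u$ satisfies $(u,\gamma+\sigma^Tu/\sqrt n)\in\mathcal E$. We show that on the event (\ref{slope}),
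\begin{equation}\label{abp}
\Leb(\mathcal F)\lesssim\Leb(\mathcal E).
\end{equation}

Slice both sets by the value of the likelihood. For $\lambda\in\R$ let
\begin{align*}
\mathcal F_\lambda&=\{\sigma:\ (\gamma,\sigma)\in\mathcal F\text{ and }\max\nolimits_{B_{K+1}}q^{\gamma,\sigma}=\sqrt n\lambda\text{ for some }\gamma\},\\
\mathcal E_\lambda&=\{u:\ (u,b)\in\mathcal E\text{ and }G(u,b)=\sqrt n\lambda\text{ for some }b\}.
\end{align*}
The maps $\gamma\mapsto n^{-1/2}\max q^{\gamma,\sigma}$ and $b\mapsto n^{-1/2}G(u,b)$ have difference quotients in $[c_1,c_2]$. By Fubini's theorem,
\begin{equation}\label{slices}
c_1\Leb(\mathcal F)\le\int\Leb(\mathcal F_\lambda)\,d\lambda,\qquad\int\Leb(\mathcal E_\lambda)\,d\lambda\le c_2\Leb(\mathcal E).
\end{equation}

Take two triples $(\gamma_i,\sigma_i,u_i)$, $i=1,2$, as in the definition of $\mathcal F$ and with the same $\lambda$. Write $q_i=q^{\gamma_i,\sigma_i}$. Since $u_i$ is an interior maximizer and $q_i+L\|\cdot\|^2$ is convex,
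\[
\sqrt n\lambda-L\|z-u_i\|^2\le q_i(z)\le\sqrt n\lambda,\qquad z\in B_{K+1}.
\]
Together with (\ref{slope}), this gives
\[
c_1\big|\sqrt n(\gamma_1-\gamma_2)+(\sigma_1-\sigma_2)^Tz\big|\le|q_1(z)-q_2(z)|\le L\max_i\|z-u_i\|^2 .
\]
Let $0<\delta\le1$ with $\delta\ge\|u_1-u_2\|$. Apply the last inequality at $u_1$ and at the point at distance $\delta$ from $u_1$ in the direction of $\sigma_1-\sigma_2$. Subtracting yields $c_1\delta\|\sigma_1-\sigma_2\|\le5L\delta^2$. Since also $\|\sigma_1-\sigma_2\|\le2$, in all cases
\[
\|\sigma_1-\sigma_2\|\le L_1\|u_1-u_2\|,\qquad L_1=2\vee(5L/c_1).
\]
So $\mathcal F_\lambda$ is the image of a subset of $\mathcal E_\lambda$ under an $L_1$-Lipschitz map, and $\Leb(\mathcal F_\lambda)\le L_1^d\Leb(\mathcal E_\lambda)$. Now (\ref{slices}) gives (\ref{abp}).

\smallskip
{\it Step 5: return to the original sample.} Steps 3 and 4 show that $E\Leb(\mathcal F)\to0$. By Fubini's theorem there are nonrandom $(\gamma_n,\sigma_n)\in[-1,1]\times B_1$ with $P\{(\gamma_n,\sigma_n)\in\mathcal F\}\to0$. The event $\{(\gamma,\sigma)\in\mathcal F\}$ says that the sample $(X_i^{\gamma,\sigma})_{i\le n}$ lies in a certain set, and this set does not depend on $(\gamma,\sigma)$. Contiguity therefore gives $P\{(0,0)\in\mathcal F\}\to0$, which implies (\ref{goal}). $\Box$

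\medskip
\noindent{\it Proof of Theorem \ref{expansion}.} By Lemmas \ref{lfs} and \ref{transfer}, $D_0[f_n](\hat u_n)=O_P(\kappa_n)$. When this quantity is finite, $Q_n$ is differentiable at its maximizer, with gradient zero. Hence
\[
|R_n(\theta)|\le O_P(\kappa_n)\|\theta-\mle\|^2
\]
uniformly for $\|\theta-\mle\|\le n^{-1/2}$. Condition (A) extends the bound to radius $2Kn^{-1/2}$. By Lemma \ref{lfs} and the tightness of $\hat u_n$, the function $R_n+\epsilon_n\|\cdot-\mle\|^2/2$ is convex on that ball for some $\epsilon_n=O_P(\kappa_n)$. A convex function bounded in absolute value by $m$ on a ball of radius $2w$ is $(2m/w)$-Lipschitz on the concentric ball of radius $w$. Taking $w=\|\theta-\mle\|\vee\|\theta'-\mle\|$ gives (\ref{rel}). $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{main}.} We use only (\ref{rel}) and root-$n$ consistency. Put $e_k=\|\mle^{(k)}-\mle\|$. Choose constants $K,\Lambda\ge1$ such that, with probability at least $1-\epsilon$ for large $n$, we have $e_0\le Kn^{-1/2}$ and (\ref{rel}) holds with constant $\Lambda$ up to radius $(K+2)n^{-1/2}$. Work on this event.

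If $e_{k-1}\le Kn^{-1/2}$, then in step $k$
\[
\|\Pi^R\|\lesssim\Lambda(K+2)\kappa_n,\qquad\|\Gamma^R\|\lesssim\Lambda\kappa_n(e_{k-1}+s_k).
\]
Lemma \ref{step} gives $e_k\le M_1(\kappa_ne_{k-1}+s_k)$, with $M_1\ge1$ independent of $k$ and $n$. Also $s_k\le n^{-1/2}\kappa_n^k$. For $n$ so large that $2M_1\kappa_n<1$, induction yields
\[
e_k\le Kn^{-1/2}(2M_1\kappa_n)^k\qquad\text{for all }k .
\]
Take $M=2KM_1$. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{pl}.} Condition (I1) follows from (P1). Put $\delta_n=n^{-r}$. For $\pi=(a,\beta,\eta)$, with $a,\beta$ in a ball containing $\Theta-\theta_0$, define
\[
\mu_\pi=a^T\tilde W+\beta^Th+\eta-\eta_0,\qquad\|\pi\|=\|a\|+\|\beta\|+\|\eta-\eta_0\|_2 .
\]
Let $\bar Q_n(a,\beta)=\max_\eta\Pn\rho(\varepsilon-\mu_\pi)$. Then $Q_n(\theta_0+a)=\bar Q_n(a,a)$.

\smallskip
{\it Step 1: an empirical process bound.} Let $g_\pi(X)=g(X,a,\beta,\eta(Z))$ vanish at $\pi=(0,0,\eta_0)$ and be Lipschitz in its last three arguments with constant $O(1+|\zeta|)$. We use Lemma 3.4.3 of van der Vaart and Wellner (1996). It states that a class of radius $\delta$ and bracketing integral $J$ in the Bernstein norm $\{2P(e^{|g|}-1-|g|)\}^{1/2}$ satisfies
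\[
E\sup_g\sqrt n|(\Pn-P)g|\lesssim J\{1+J/(\delta^2\sqrt n)\}.
\]
By (P2), for a small constant $c$ and uniformly bounded functions $k$, the Bernstein norm of $c(1+|\zeta|)k(Z)$ is $O(\|k\|_2)$. So by (P3), a fixed multiple of the class $\{g_\pi:\|\pi\|\le\delta\}$ has radius $O(\delta)$ and $J\lesssim\delta^{1-\alpha/2}$. For $\delta\ge\delta_n$ we obtain $E\sup_{\|\pi\|\le\delta}|(\Pn-P)g_\pi|\lesssim n^{-1/2}\delta^{1-\alpha/2}$. Summing over $\delta=2^j\delta_n$ gives
\begin{equation}\label{emp}
\sup_\pi\frac{|(\Pn-P)g_\pi|}{\|\pi\|\vee\delta_n}=O_P(\delta_n).
\end{equation}

\smallskip
{\it Step 2: rates and scores.} Let $\hat\pi=(a,\beta,\hat\eta)$ attain $\bar Q_n(a,\beta)$, and put $w=\|a\|+\|\beta\|+\delta_n$. All bounds below are uniform in $a$, $\beta$ and the choice of $\hat\eta$.

By (P1) and (P2), $P\{\rho(\varepsilon)-\rho(\varepsilon-\mu_\pi)\}$ lies between two positive multiples of $\|\mu_\pi\|_2^2$. Comparing $\hat\pi$ with $(a,\beta,\eta_0)$ and using (\ref{emp}), we get $\|\hat\pi\|^2\lesssim w^2+O_P(\delta_n)(\|\hat\pi\|\vee\delta_n)$. Hence $\|\hat\pi\|=O_P(w)$. When $\beta=a$, the condition on $E\operatorname{Var}(W|Z)$ gives $\|\pi\|\lesssim\|\mu_\pi\|_2$. Comparing the joint MLE with the true value then gives $\mle-\theta_0=O_P(\delta_n)$.

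The partial derivatives of $\Pn\rho(\varepsilon-\mu_\pi)$ in $a$ and $\beta$ at $\hat\pi$ are
\[
S_1=-\Pn\tilde W\rho'(\varepsilon-\mu_{\hat\pi}),\qquad S_2=-\Pn h\rho'(\varepsilon-\mu_{\hat\pi}).
\]
We claim that
\begin{equation}\label{scores}
S_1=\Pn\tilde\ell_0-\I a+O_P(w^2),\qquad S_2=O_P(w^2).
\end{equation}
The first relation follows from (\ref{emp}), the expansion $\rho'(\varepsilon-\mu)=\zeta+\tau\mu+O(\mu^2)$, and $E(\tau\tilde W|Z)=0$. For the second, use the optimality of $\hat\eta$. In case (a), moving from $\hat\eta$ towards $\eta_0+x^Th$ gives
\[
x^TS_2\le\Pn(\eta_0-\hat\eta)\rho'(\varepsilon-\mu_{\hat\pi})
\]
for all $x$ in a fixed ball about zero. In case (b), moving in the directions $\pm H$ gives
\[
S_2=\Pn\{H(Z,\hat\eta(Z))-h(Z)\}\rho'(\varepsilon-\mu_{\hat\pi}).
\]
Both right sides are $O_P(w^2)$, by (\ref{emp}) and the bound $|E\{\rho'(\varepsilon-\mu_\pi)|W,Z\}|\lesssim|\mu_\pi|$ for fixed $\pi$.

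The functions $\bar Q_n$ and $Q_n$ are locally Lipschitz, since each becomes convex when a quadratic is added. Wherever they are differentiable, their gradients are $(S_1,S_2)$ and $(S_1+S_2)|_{\beta=a}$, respectively. At the joint MLE, $S_1+S_2=0$ with probability tending to one. So (\ref{scores}) gives $\I(\mle-\theta_0)=\Pn\tilde\ell_0+O_P(\delta_n^2)$ and, almost everywhere,
\begin{equation}\label{grad}
\|\nabla R_n(\theta)\|\le O_P(1)\big(\|\theta-\mle\|^2+\delta_n^2\big).
\end{equation}
This proves (A).

\smallskip
{\it Step 3: case {\rm(b)}.} Take $\eta_t(\theta,\eta)=\eta-(t-\theta)^TH(\cdot,\eta(\cdot))$. With $a=\beta=\theta-\theta_0$,
\[
\ddot\ell=(W-H)(W-H)^T\rho''\big(\varepsilon-\mu_\pi-(t-\theta)^T(W-H)\big).
\]
By (\ref{emp}), Step 2 and the bound on $\rho'''$, we have $\Pn\ddot\ell=-\I+O_P(\delta_n)$ uniformly over the range in (L). Thus (L) holds, and Theorems \ref{expansion} and \ref{main} apply.

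\smallskip
{\it Step 4: case {\rm(a)}.} Now $\bar Q_n$ is also concave, hence continuously differentiable. On any fixed ball in $\R^{2d}$ consider
\[
\phi_n(u,\nu)=n\Big\{\bar Q_n\Big(\frac u{\sqrt n},\frac\nu{\sqrt n}\Big)-\bar Q_n(0,0)\Big\}-\sqrt n\,u^T\Pn\tilde\ell_0+\tfrac12u^T\I u+\tfrac12\epsilon_n\|u\|^2 .
\]
By Step 2, on this ball the maximum defining $\bar Q_n$ may be restricted to $\|\eta-\eta_0\|_2=O_P(\delta_n)$. For these $\eta$, (\ref{emp}) gives $\Pn\tilde W\tilde W^T\rho''(\varepsilon-\mu_\pi)=-\I+O_P(\delta_n)$ uniformly. Hence $\phi_n$ is convex in $u$ for a suitable $\epsilon_n=O_P(\delta_n)$. It is concave in $\nu$. By (\ref{scores}), it is uniformly $O_P(\sqrt n\delta_n^2+\delta_n)=O_P(\kappa_n)$.

For $\gamma\in\R^d$, let $f_n^\gamma$ be the function $f_n$ computed with $C_i-\gamma^Th(Z_i)/\sqrt n$ in place of $C_i$. It differs from $\phi_n(u,u+\gamma)-\epsilon_n\|u\|^2/2$ by an affine function of $u$. Lemma \ref{saddle} with $m=2d$ and Fubini's theorem give, for all $K$ and $M_n\to\infty$,
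\[
\int_{B_1}E\Leb\{u\in B_K:D_1[f_n^\gamma](u)>M_n\kappa_n\}\,d\gamma\to0 .
\]
Choose nonrandom $\gamma_n\in B_1$ along which the integrand tends to zero. By the information condition in (a) and the boundedness of $h$, the laws of $(C-x^Th(Z),W,V)$ are differentiable in quadratic mean at $x=0$. So the shifted and the original sample are mutually contiguous, and (\ref{typical}) holds with $j=1$.

Lemma \ref{transfer} now gives $\|\nabla R_n(\theta)\|\le O_P(\kappa_n)\|\theta-\mle\|$ for $\|\theta-\mle\|\le n^{-1/2}$. By (\ref{grad}), the bound extends to radius $Kn^{-1/2}$. Integrating along segments proves (\ref{rel}), from which the conclusions of Corollary \ref{info} and Theorem \ref{main} follow as before. $\Box$

\section*{References}
\begin{description}
\item Alberti, G. and Ambrosio, L. (1999). A geometrical approach to monotone functions in $\R^n$. {\it Mathematische Zeitschrift} {\bf 230} 259--316.
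\item Andresen, A. and Spokoiny, V. (2015). Two convergence results for an alternation maximization procedure. arXiv:1501.01525.
\item Andrews, D. W. K. (2002). Equivalence of the higher order asymptotic efficiency of $k$-step and extremum statistics. {\it Econometric Theory} {\bf 18} 1040--1085.
\item Caffarelli, L. A. and Cabr\'e, X. (1995). {\it Fully Nonlinear Elliptic Equations}. American Mathematical Society, Providence.
\item Cheng, G. (2007). Convergence rate of $K$-step maximum likelihood estimate in semiparametric models. arXiv:0708.3041.
\item Cheng, G. (2013). How many iterations are sufficient for efficient semiparametric estimation? {\it Scandinavian Journal of Statistics} {\bf 40} 592--618. Theorem numbers refer to arXiv:1009.2111.
\item Cheng, G. and Kosorok, M. R. (2008). General frequentist properties of the posterior profile distribution. {\it Annals of Statistics} {\bf 36} 1819--1853.
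\item Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. {\it Annals of Statistics} {\bf 48} 584--606.
\item Hong, H., Mahajan, A. and Nekipelov, D. (2015). Extremum estimation and numerical derivatives. {\it Journal of Econometrics} {\bf 188} 250--263.
\item Janssen, P., Jure\v ckov\'a, J. and Veraverbeke, N. (1985). Rate of convergence of one- and two-step M-estimators with applications to maximum likelihood and Pitman estimators. {\it Annals of Statistics} {\bf 13} 1222--1229.
\item Mignot, F. (1976). Contr\^ole dans les in\'equations variationelles elliptiques. {\it Journal of Functional Analysis} {\bf 22} 130--185.
\item Murphy, S. A. and van der Vaart, A. W. (1999). Observed information in semi-parametric models. {\it Bernoulli} {\bf 5} 381--412.
\item Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. {\it Journal of the American Statistical Association} {\bf 95} 449--465.
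\item Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf 43} 309--318.
\item Robinson, P. M. (1988). The stochastic difference between econometric statistics. {\it Econometrica} {\bf 56} 531--548.
\item van de Geer, S. (2000). {\it Empirical Processes in M-Estimation}. Cambridge University Press, Cambridge.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press, Cambridge.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.
\end{description}

\end{document}
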